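# Stable Off-Grid Single Snapshot DOA Estimation with Linearly Many Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform linear array with $2K$ sensors identifies $K$ sources from one noiseless snapshot, but it can amplify noise exponentially in $K$. Known stability guarantees for random arrays need extra logarithmic factors in the number of sensors. We remove these factors without using a grid. Consider a random linear array with an aperture of $W/\pi$ wavelengths, where $W$ is large, and sources separated by at least a fixed power of $\log W$ Rayleigh lengths. First, with high probability, $(6+\varepsilon)K$ isotropic sensors distinguish all such $K$-source scenes simultaneously, with noise amplification $\exp((\log W)^{O(1)})$. Second, $(3+\varepsilon)K$ sensors suffice if each has a known random gain tilt of size $O(1/W)$. The constant $3$ is optimal, because $3K-3$ sensors have exact ambiguities as $W\to\infty$. Finally, we obtain grid-free error bounds for $l_0$ and fraction function minimization over separated scenes. The results are asymptotic and concern global minimizers. No efficient algorithm is claimed.

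## 1. Introduction

When only one snapshot is available, direction of arrival (DOA) estimation is often posed as sparse recovery. One chooses a grid of directions and seeks the sparsest combination of steering vectors that explains the data. Wang, Che, Zhou, Hou, and Li [1] replace the $l_0$ penalty by the fraction function

$$g_p(x)=\frac{|x|}{\sqrt{|x|^2+p}}.\tag{1}$$

For a uniform linear array (ULA) with $M$ sensors, they obtain noiseless recovery of $K<(M+1)/2$ on-grid sources when $p$ is below a threshold depending on the grid and the data.

They also point out a basic difficulty. Real sources lie off the grid, and refining the grid destroys both incoherence and the restricted isometry property (RIP). This raises the question studied here: how many sensors are needed for a guarantee that survives both noise and unlimited refinement of the grid?

### 1.1. The Main Problems of Existing Guarantees

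The count $M=2K$ for a ULA is unstable. Once sources may be closer than the Rayleigh length of the $M$-element array, its steering matrices can have condition numbers exponential in $K$ [2]. A natural remedy is to spread the sensors randomly over a larger aperture.

For random sampling and a fixed grid, RIP and universal discretization theorems give stable recovery of all sparse vectors [3–7]. Off the grid, guarantees for a fixed signal are given in [8–10]. These results have much better noise constants than ours, and most come with efficient algorithms. All of them need at least logarithmically more than $K$ samples. In the other direction, parameter counting shows that $O(K)$ generic samples identify an analytic model [11], but it gives no useful noise bound.

A direct net argument does not close this gap. A sum of $K$ exponentials can be exponentially small on most of the aperture, so that only a few sensors see it. The randomness of these few sensors cannot pay for a union bound over all $K$ frequencies.

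### 1.2. The Main Contribution

Under the separation and large-aperture assumptions of Section 2, we prove the following.

1. A random array with $O(K)$ sensors distinguishes all separated off-grid scenes, with noise amplification quasi-polynomial in the aperture (Theorem 2). For apertures polynomial in $K$, polylogarithmically many bits of precision therefore suffice.
2. With slight random gain tilts, the optimal number of sensors per source is $3$ (Theorems 1 and 2). For isotropic sensors, we show only that it lies between $3$ and $6$.
3. Minimizing $l_0$ or (1) over separated scenes is stable, with an explicit condition on $p$ that involves no grid (Corollaries 1 and 2).

The main new step shows that the sums seen by only $e$ sensors form a family whose dimension and logarithmic complexity are proportional to $e$, however large $K$ is.

Several ingredients have earlier origins. Counting concentrated functions by a trace goes back to Landau [12]. Our Krylov argument is related to Nazarov's use of small shifts [13] and to displacement rank estimates [14]. The use of real algebraic geometry follows the spirit of [15, 16].

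Section 2 gives the model, the results, and the analytic lemmas. Section 3 contains the counting argument and proves Theorem 2.

### 1.3. Symbols

Write $[M]=\{1,\dots,M\}$, $e_\omega(t)=e^{i\omega t}$, and $D=-i\,d/dt$. The root mean square of $f$ on an interval $I$ is $\|f\|_I$, and $\|f\|=\|f\|_{[-1,1]}$. A *spectrum* is a finite multiset $\Omega\subset[-2W,2W]$, and $V(\Omega)$ is the kernel of $\prod_{\omega\in\Omega}(D-\omega)$.

Let $\lambda=\lceil\log W\rceil$. In the list

$$\lambda,\ r,\ A,\ R,\ Q,\ H,\ G,\ \Delta,\tag{2}$$

each integer is the hundredth power of the preceding one. These exponents are not optimized. Put $\Lambda=W^{4R}$.

Positive constants $c,C$, and those in $O(\cdot)$, may depend on a fixed $\varepsilon\in(0,1]$. The number $W$ is always large in terms of $\varepsilon$. We write $X\preceq Y$ for $X\le\Lambda^CY$. Note that $\Lambda^C=o(e^{H/A})$.

## 2. Off-Grid DOA Estimation Model and Theoretical Analysis

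### 2.1. Data Model

A direction $\theta$ corresponds to the frequency $\omega=W\sin\theta$. A *scene* is a sum $f=\sum_jc_je_{\omega_j}$ with nonzero complex amplitudes and distinct $\omega_j\in[-W,W]$. It is *separated* if its frequencies are more than $\Delta$ apart. The Rayleigh length in these units is $\pi$. The snapshot is

$$y_m=f(z_m)+n_m,\qquad z_m=t_m+is_m,\qquad |n_m|\le\sigma,\qquad m\in[M].\tag{3}$$

Sensor $m$ sits at $Wt_m/(2\pi)$ wavelengths, and $t_m$ is uniform on $[-1,1]$. We consider two types of sensors:

- **Isotropic** ($\beta=1$): $s_m=0$.
- **Tilted** ($\beta=2$): $s_m$ is uniform on $[-W^{-2},W^{-2}]$, so the gain is $e^{-\omega s_m}=1+O(1/W)$.

All these variables are independent and known to the estimator.

Let $\mathcal X_k$ be the set of sums with at most $k$ frequencies in $[-W,W]$, no three of which lie in an interval of length $\Delta$. The difference of two separated scenes with at most $K$ sources each belongs to $\mathcal X_{2K}$.

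### 2.2. The Number of Sensors and Stable Recovery

We first show that three sensors per source are necessary.

**Theorem 1.** *Fix $1\le M\le3K-3$. For either type of sensor, with probability tending to one as $W\to\infty$, two different separated scenes with at most $K$ sources have the same noiseless snapshot.*

*Proof.* Adding sensors, assume $M=3n$ with $n=K-1$. Fix rationally independent $t_m$, as holds almost surely. Index the sensors by $(b,l)\in\mathbb Z_n\times\mathbb Z_3$ and put

$$a_{u,q}(b,l)=e^{2\pi i(ub/n+ql/3)},\qquad u\in\mathbb Z_n,\quad q\in\{1,2\}.$$

These $2n$ vectors span the kernel of the map $\mathbb C^M\to\mathbb C^n$ that sums over $l$. This map sends the entrywise product $t\,a_{u,q}$ to $(e^{2\pi iub/n}\kappa_{q,b})_b$, where $\kappa_{q,b}=\sum_lt_{b,l}e^{2\pi iql/3}\ne0$. For each $q$, these images form a basis of $\mathbb C^n$. Let $U_q$ be their real span.

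In suitable coordinates, $U_1=\mathbb R^n$ and $U_2=X\mathbb R^n$ with $X$ invertible. Choose a real $\phi$ with $\det(e^{2i\phi}X-\bar X)\neq0$. Then $U_1+e^{i\phi}U_2=\mathbb C^n$.

Give $a_{u,1}$ the amplitude $1$ and $a_{u,2}$ the amplitude $e^{i\phi}$. The resulting sum has entries of modulus at most $2n$. It can therefore be cancelled by two more vectors with unimodular entries, each with amplitude $2n$. We now have $2K$ vectors $a_j$ for which

$$(c,\xi)\mapsto\Big(\sum_jc_ja_j(m)e^{i\xi_jt_m}\Big)_m,\qquad c\in\mathbb C^{2K},\ \xi\in\mathbb R^{2K},$$

has a zero with all $c_j\neq0$ and a surjective real derivative.

By Kronecker's theorem, we can choose $\omega_j$ within $\sqrt W$ of $jW/(2K+1)$ so that $(e^{i\omega_jz_m})_m\to a_j$. The maps $(c,\xi)\mapsto(\sum_jc_je^{i(\omega_j+\xi_j)z_m})_m$ then converge locally in $C^1$ to the map above, uniformly in the $s_m$. Hence they have a nearby zero for large $W$. Split its terms into two groups of $K$ and change the signs in one group. $\square$

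The main result is a converse with stability.

**Theorem 2.** *Let $0<\varepsilon\le1$, $W\ge W_0(\varepsilon)$, and $\beta M\ge(3+\varepsilon)k$. With probability at least $1-1/W$,*

$$\|f\|\le e^{\Delta^2}\max_{m\in[M]}|f(z_m)|\qquad\text{for all }f\in\mathcal X_k.\tag{4}$$

For $k=2K$, the condition reads $M\ge(3+\varepsilon)K$ for tilted sensors and $M\ge(6+2\varepsilon)K$ for isotropic sensors. In the next two corollaries, (4) holds with $k=2K$, and the true scene is separated with $K$ sources. All minimizations are over separated scenes that fit (3) to within $\sigma$.

**Corollary 1.** *If $e^{\Delta^2}\sigma\le c\min_j|c_j|$, then every fitting separated scene with at most $K$ sources has exactly $K$ sources, and after relabelling,*

$$|\hat c_j-c_j|+|c_j|\,|\hat\omega_j-\omega_j|\le Ce^{\Delta^2}\sigma.\tag{5}$$

*In particular, this holds for every $l_0$ minimizer.*

*Proof.* The difference of the two scenes has norm at most $2e^{\Delta^2}\sigma$. By (6) below, it splits into parts of norm at most $\tau=4e^{\Delta^2}\sigma$, each containing at most one term of each scene. Thus every true term has a partner. Since

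$$\|c_je_{\omega_j}-\hat c_je_{\hat\omega_j}\|^2\ge|c_j|^2\big(1-\operatorname{sinc}^2(\omega_j-\hat\omega_j)\big),$$

where $\operatorname{sinc}x=\sin x/x$, we get $|c_j||\hat\omega_j-\omega_j|\le C\tau$. The triangle inequality bounds $|\hat c_j-c_j|$. $\square$

**Corollary 2.** *Put $\sigma_p=\sigma+2K\sqrt{(K+1)p}$, and suppose that $e^{\Delta^2}\sigma_p\le c\min_j|c_j|$. Take any fitting separated scene with $\sum_jg_p(\hat c_j)\le K$, for example a minimizer of this sum. Its terms with $|\hat c_j|>\sqrt{Kp}$ satisfy the conclusion of Corollary 1 with $\sigma_p$ in place of $\sigma$.*

*Proof.* Each such term has $g_p>K/(K+1)$, so there are at most $K$ of them. Every other term satisfies $|\hat c_j|\le g_p(\hat c_j)\sqrt{(K+1)p}$. Deleting those terms leaves a scene that fits to within $\sigma_p$. $\square$

### 2.3. Some Lemmas on Exponential Sums

**Lemma 1.** *Let $\Omega$ have at most $b$ points, and let $f\in V(\Omega)$.*

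*(a) We have $\max_{[-1,1]}|f|\le Cb\|f\|$. On $V(\Omega)$, $D=D_0+D_1$, where $D_0$ is Hermitian with eigenvalues $\Omega$ and $\|D_1\|\le Cb^2$.*

*(b) If $\Omega'$ has at most $b$ points and $\min\Omega'\ge\max\Omega+g$, then $|\langle f,h\rangle|\le Cb^2g^{-1}\|f\|\|h\|$ for $h\in V(\Omega')$.*

*(c) On $[-1,1]$, $f=\sum_nx_ne_{\pi n/2}$ with $\sum|x_n|\le Cb^{9/2}\|f\|$. The indices $|n|>W^4$ contribute at most $Cb^{9/2}W^{-2}\|f\|$ to this sum.*

*(d) If $|\operatorname{Re}z|\le1$ and $|\operatorname{Im}z|\le W^{-2}$, then $\|f\|\le(CW)^b\max_{a<b}W^{-a}|f^{(a)}(z)|$.*

*Proof.* The first inequality of (a) is known for sums of $b$ exponentials with arbitrary real frequencies [17]. It extends to repeated frequencies by taking limits. Since

$$\langle Df,h\rangle-\langle f,Dh\rangle=-\tfrac i2[f\bar h]_{-1}^1,$$

the operator $D-D^*$ has rank at most two and norm at most $Cb^2$. Let $D_0$ and $D_1$ be the diagonal and strictly triangular parts of a Schur form of $D$. The diagonal is real, so $\|D_1\|_F\le\|D-D^*\|_F$.

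For (b), let $X$ project $V(\Omega)$ orthogonally into $V(\Omega')$. The same identity and (a) give $\|D_0'X-XD_0\|\le Cb^2$. Now use

$$X=\int_0^\infty e^{-sD_0'}(D_0'X-XD_0)e^{sD_0}\,ds.$$

For (c), cut $\Omega$ at all gaps of length at least $C'b^3$, with $C'$ large. By (b), the resulting parts $h$ of $f$ satisfy $\sum\|h\|\le C\sqrt b\|f\|$. By (a), each part has $\|(D-\nu)h\|\le Cb^4\|h\|$ for some $\nu\in\frac\pi2\mathbb Z$ next to its spectrum. Extend $e_{-\nu}h$ by reflection to a $4$-periodic $H^1$ function. Parseval's identity and Cauchy–Schwarz give both bounds.

For (d), put $f_0=f$ and $f_j=(D-\omega_j)f_{j-1}$, so that the last $f_j$ is zero. On the rectangle of allowed $z$, integration gives $\max|f_{j-1}|\le C(|f_{j-1}(z)|+\max|f_j|)$. Iterate this estimate. $\square$

The intervals $[j\Delta,(j+1)\Delta)$ are called *blocks*. If $\Omega$ has $b_j$ points in block $j$, its *weight* is $\sum_jb_j^9$. It is *admissible* if all $b_j\le H^3$. We use the same words for functions in $V(\Omega)$. The weight of a union of two spectra is at most $2^8$ times the sum of their weights.

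Cutting $\Omega$ at all gaps of length at least $g$ gives its *$g$-clusters* $\mathcal C$ and a decomposition $f=\sum f_{\mathcal C}$. Suppose that all $b_j\le b\le H^3$ and $4b^2\lambda^3\le g\le G$. Then a cluster has at most $2b$ points and meets at most two blocks. Summing Lemma 1(b) over pairs of clusters gives

$$\|f\|^2=(1+O(1/\lambda))\sum_{\mathcal C}\|f_{\mathcal C}\|^2.\tag{6}$$

In particular, every sum of some of the parts has norm at most $2\|f\|$.

Let $f$ be admissible with weight $w$. Applying Lemma 1(c) to each $G$-cluster gives an expansion with $\sum|x_n|\le C\sqrt w\|f\|\le\sqrt W\|f\|$. Also, $\|Df\|\le3W\|f\|$.

The *$n$-jets* of $f$ on $E\subseteq[M]$ are the numbers $W^{-a}f^{(a)}(z_m)$, where $0\le a\le n$ and $m\in E$. Their largest modulus is denoted by $|f|_{n,E}$. Jets are used only in the proof and are not measured. The preceding bounds give

$$|f(z_m)-f(t_m)|\le4W^{-1/2}\|f\|,\qquad |f|_{R,[M]}\le\Lambda\|f\|.\tag{7}$$

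Let $\mathsf Tf$ be the Taylor polynomial of degree $W^2$ at $0$. The same bounds give

$$\|f-\mathsf Tf\|+|f-\mathsf Tf|_{\Delta,[M]}\le e^{-W}\|f\|.\tag{8}$$

To prove Theorem 2, we may assume $k\le4W/\Delta+2$ and discard extra sensors so that $k\le M\le4k$. The case $M<\Delta$ is treated at the end. Until then, assume $M\ge\Delta$.

Put $\gamma=\varepsilon/100$, and let $B$ be a large integer depending only on $\gamma$, chosen in Lemma 3. Let $\mathcal I$ consist of the intervals obtained from $[-1,1]$ by at most $B/\gamma$ successive divisions into $B$ equal parts. By rescaling, Lemma 1 and (6) hold on each $I\in\mathcal I$, as does (7) for the sensors in $I$, with changed constants.

Split $[M]$ into $P=\lceil8/\gamma\rceil$ fixed groups whose sizes differ by at most one. For a group $T$, put $T_I=\{m\in T:t_m\in I\}$. Call $T$ *good* if, for all $I\in\mathcal I$, we have $|T_I|\ge(1-\gamma)|T||I|/2$ and

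$$\frac1{|T_I|}\sum_{m\in T_I}|f(z_m)|^2=(1+O(1/\lambda))\|f\|_I^2\tag{9}$$

for every admissible $f$ of weight at most $|T_I|/\lambda^7$.

All groups are good with probability at least $1-1/(2W)$. To see this, we use [5, Theorem 1.1]. It concerns $n$ independent copies of a random vector $X\in\mathbb C^N$ with entries bounded by one, and a set of vectors $x$ with $\|x\|_1\le\sqrt s$. If $\delta$ is small and $n\ge C\delta^{-2}s\log(eN)\log^2(s/\delta)$, then, with probability at least $1-2e^{-\delta^2n/s}$, all empirical means of $|\langle x,X\rangle|^2$ are within $C\delta(1+\sup_x\mathbb E|\langle x,X\rangle|^2)$ of their expectations.

Condition on $T_I$, whose size is controlled by Chernoff's bound. Apply the theorem to the truncated expansions from Lemma 1(c), with $\delta=1/\lambda$ and $s=|T_I|/\lambda^6$. Then use (7).

From now on, $T$ is a good group. Estimate (9) covers only sums with far fewer than $M$ terms. The next lemma uses derivatives to go beyond this range.

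**Lemma 2.** *Let $\Omega$ be admissible with weight at most $\kappa M$, where $\kappa\ge1$ and $\kappa^2\lambda^{20}\le n\le R$. Let $I\in\mathcal I$ and $E\subseteq T$. Give $V(\Omega)$ the real inner product $\sum_{\mathcal C}\operatorname{Re}\langle f_{\mathcal C},h_{\mathcal C}\rangle_I$, summed over $G$-clusters.*

*Let $\mathcal T$ be a $D$-invariant real subspace, and put $\Psi(z)=\sum|u(z)|^2$ over an orthonormal basis of $\mathcal T$. If $|f|_{n,T\setminus E}\le\Lambda^{-1}\|f\|_I$ on a real subspace $\mathcal N\subseteq\mathcal T$, then*

$$\dim\mathcal N\le\frac{1+O(1/\lambda)}{|T_I|}\sum_{m\in E\cap T_I}\Psi(z_m).\tag{10}$$

*Proof.* Assume $\mathcal N\ne0$. We first enlarge it to an almost invariant space.

Let $U_0=\mathcal N$, and let $\Pi_a$ project onto $U_a$. Obtain $U_{a+1}\subseteq\mathcal T$ by adjoining the left singular vectors of $(1-\Pi_a)D\Pi_a$ with singular values above $1/W$. A unit vector in their span is $Dw-\Pi_aDw$, with $w\in U_a$ of norm at most $W$. Therefore, if $\theta_a$ is the maximum of $|f|_{n-a,T\setminus E}$ on the unit ball of $U_a$, then $\theta_{a+1}\le(1+4W^2)\theta_a$. So $\theta_a\le1/W$ for all $a\le n$.

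The dimensions lie between $1$ and $W$. Hence for some $a<n$, writing $d=\dim U_a$, we have

$$h:=\dim U_{a+1}-d\le2\lambda d/n.$$

Put $U=U_a$ and $\Pi=\Pi_a$.

Group consecutive clusters greedily into $q=O(\kappa\lambda^7)$ bands, each of weight at most $|T_I|/\lambda^7$. This is possible because adding one cluster raises the weight by at most $2H^{27}$. The band projections $P_j$ are orthogonal. They are real polynomials in $D$, so they preserve $\mathcal T$.

Let $x$ be the midpoint of a gap between bands. After complexification, Lemma 1(a) shows that $\Gamma=(D-x-iy)^{-1}$ has norm at most $2/(1+|y|)$. The identity $\Gamma D=1+(x+iy)\Gamma$ gives

$$\|(1-\Pi)\Gamma\Pi\|\le\|\Gamma\|\min(1,3W/|y|).$$

On a subspace of $U$ of codimension $h$, the vector $e=(1-\Pi)Dw$ has norm at most $\|w\|/W$. For such $w$, the vector $w'=\Pi(D-x-iy)w$ satisfies $\Gamma w'=w-\Gamma e$, so $\|w\|\le2\|\Gamma\|\|w'\|$. These $w'$ thus fill a subspace of codimension $h$, on which $(1-\Pi)\Gamma$ has norm at most $2\|\Gamma\|^2/W$. Consequently,

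$$\|(1-\Pi)\Gamma\Pi\|_F\le\sqrt h\,\|\Gamma\|\min(1,3W/|y|)+2\sqrt d\,\|\Gamma\|^2/W.$$

The principal value $\pi^{-1}\int\Gamma\,dy$ equals $\operatorname{sign}(D-x)$, and each $2P_j$ is a difference of two such operators or of one and $\pm1$. Integration gives

$$\|(1-\Pi)P_j\Pi\|_F^2\le Cd(\lambda^3/n+W^{-2}).$$

Let $F$ be evaluation on $T_I$, divided by $\sqrt{|T_I|}$. Split its rows into $F_1$, indexed by $E$, and $F_2$. By (9), $\|F\|^2\le2q$. Also, $\|F_2\Pi\|\le1/W$. Applying (9) in each band,

$$\begin{aligned}(1-O(1/\lambda))d&\le\sum_j\|FP_j\Pi\|_F^2\\&\le\|F_1|_{\mathcal T}\|_F^2+2d/W^2+4q\sum_j\|(1-\Pi)P_j\Pi\|_F^2.\end{aligned}$$

The last two terms are $O(d/\lambda)$, which proves (10). $\square$

Taking $E=\emptyset$ and $I=[-1,1]$, we obtain for admissible $f$

$$\begin{aligned}\|f\|&\le\Lambda|f|_{r,T}&&\text{if its weight is at most }\lambda^{11}M,\\ \|f\|&\le\Lambda|f|_{R,T}&&\text{if its weight is at most }A^{11}M.\end{aligned}\tag{11}$$

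The constant $3$ comes from the following lemma.

**Lemma 3.** *Let $\emptyset\ne E_0\subseteq T$. Let $g=\sum c_je_{\omega_j}$ have at most $k$ terms, with $|\omega_j|\le3W/2$ and no three frequencies in an interval of length $\Delta/2$. There is a list $\pi$ of at most $(3+12\gamma)k|E_0|/|T|$ real coordinates of the $r$-jets on $E_0$ such that*

$$\|g'-g\|\preceq|\pi(g'-g)|+|g'-g|_{r,T\setminus E_0}\tag{12}$$

*for every $g'=\sum c_j'e_{\omega_j'}$ with real frequencies satisfying $|\omega_j'-\omega_j|\le2e^{-H/A}$.*

*Proof.* Each $G$-cluster $\mathcal C$ of $g$ has at most two points. Let $p_{\mathcal C}$ be the monic polynomial with these roots, and put

$$\mathcal T_{\mathcal C}=\{u:p_{\mathcal C}(D)u\in\mathbb R[D]g_{\mathcal C}\},\qquad\mathcal T=\bigoplus\mathcal T_{\mathcal C}.$$

The space $\mathcal T_{\mathcal C}$ is $D$-invariant, has real dimension at most $3|\mathcal C|$, and is annihilated by $p_{\mathcal C}(D)^2$. Thus $\mathcal T$ has weight $O(k)$.

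We bound $\Psi$ on an interval $I$, rescaled to $[-1,1]$. If a cluster has rescaled diameter above a large constant $C_\gamma$, then $\mathcal T_{\mathcal C}$ lies in the sum of the corresponding spaces for its two single terms. By Lemma 1(b), its contribution to $\Psi$ is at most $1+\gamma$ times the sum of theirs. For single terms and for all other clusters, Lemma 1(a) bounds the Lipschitz constant of the contribution in terms of $\gamma$ alone. The mean of each contribution is the dimension of its space.

So $\Psi$ has a majorant with mean at most $3(1+\gamma)k$ and Lipschitz constant at most $C'_\gamma k$. Choose $B$ so that this majorant varies by at most $\gamma k$ on each of the $B$ parts of $I$. Replacing $t_m$ by $z_m$ changes $\Psi$ by $o(k)$.

Next we choose $I$. Let $\mu(I)=2|E_0\cap T_I|/(|E_0||I|)$, which is $1$ on $[-1,1]$. If $\mu(I)\le1$ and some part of $I$ has $\mu>1+\gamma$, then another part has $\mu\le\mu(I)-\gamma/B$. Pass to that part. Within $B/\gamma$ steps we reach $I\in\mathcal I$ all of whose parts have $\mu\le1+\gamma$. For this $I$, the right side of (10), with $E=E_0$, is at most $(3+12\gamma)k|E_0|/|T|$.

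Now give $\mathcal T$ the norm $\|\cdot\|$. Let $\mathcal N$ be spanned by the right singular vectors of the $r$-jet map on $T\setminus E_0$ with singular values at most $\Lambda^{-2}$. Lemma 1(a), (d), and (6) give $\|u\|\le W^C\|u\|_I$ on $\mathcal T$. Hence Lemma 2 applies and bounds $\dim\mathcal N$.

By (11), $\|u\|\le\Lambda|u|_{r,E_0}$ on $\mathcal N$. Let $\pi$ consist of $\dim\mathcal N$ real jet coordinates on $E_0$ whose determinant on $\mathcal N$ has the largest modulus. Cramer's rule gives $\|u\|\preceq|\pi u|$ on $\mathcal N$. Orthogonal decomposition then gives

$$\|u\|\preceq|\pi u|+|u|_{r,T\setminus E_0}\qquad(u\in\mathcal T).\tag{13}$$

Finally, group the terms of $g'$ like those of $g$, and let $q_{\mathcal C}$ be the corresponding monic polynomials. Solve

$$p_{\mathcal C}(D)h_{\mathcal C}=(p_{\mathcal C}-q_{\mathcal C})(D)(g'_{\mathcal C}-g_{\mathcal C})$$

with zero initial data at $0$. Then $h=\sum h_{\mathcal C}$ is admissible, and $\|h\|\le W^Ce^{-H/A}\|g'-g\|$. Moreover,

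$$p_{\mathcal C}(D)(g'_{\mathcal C}-g_{\mathcal C}-h_{\mathcal C})=(p_{\mathcal C}-q_{\mathcal C})(D)g_{\mathcal C}.$$

So $g'-g-h\in\mathcal T$. Apply (13) and (7), and absorb the terms containing $h$ into the left side. $\square$

## 3. A Counting Method for Stable DOA Estimation

We now use one group $T$ to describe all possible violators of (4), and the remaining sensors to exclude them.

A *test* on $x\in\mathbb R^N$ asks whether some $\theta\in\mathbb R^6$ satisfies a given system of at most ten polynomial equations or inequalities in $(x,\theta)$, of degree at most $W^3$. A *pattern* is the list of answers to a family of tests. We use two facts.

- **Projection** [18, Sections 5.1 and 11.1]. For each test there are $W^C$ polynomials in $x$, of degree at most $W^C$, such that the answer is constant on every connected semialgebraic set where their signs are constant. This follows from six steps of cylindrical projection, and $C$ does not depend on $N$.
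- **Sign conditions** [19]. Consider $s$ polynomials on an algebraic subset of $\mathbb R^N$ of real dimension $d$. If these and the defining polynomials have degree at most $b$, then the sign conditions have at most $\sum_{j\le d}\binom sj4^jb(2b-1)^{N-1}$ connected components in total.

**Lemma 4.** *Let $Y\subset\mathbb R^N$ be bounded, open, and defined by the conjunction of at most $W^2$ tests. Let $\pi$ be linear of rank at most $d$. There is $Y'\subseteq Y$, with $\pi(Y')$ dense in $\pi(Y)$, on which any $n\ge1$ tests have at most $W^{C(N+1)}n^d$ patterns.*

*Proof.* Choose coordinates $x=(\zeta,\xi)$ in which $\pi$ has kernel $\{\zeta=0\}$. If $\pi$ is injective, apply the two facts on $\mathbb R^N$.

Otherwise, let $F$ be the product of the nonzero projection polynomials of the tests defining $Y$. By Sard's theorem, the map $\nabla_\xi F/F$ on $\{F\ne0\}$ has a regular value $b$. Hence

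$$Z=\{(x,y):yF(x)=1,\ y\nabla_\xi F(x)=b\}$$

has real dimension at most $d$. Let $Y'$ consist of the points of $Y$ in the projection of $Z$.

Suppose that $(\zeta,\xi)\in Y$ and $F(\zeta,\xi)\ne0$. The component of $\{F(\zeta,\cdot)\ne0\}$ containing $\xi$ lies in the fibre of $Y$, so it is bounded. The function $\log|F|-\langle b,\xi\rangle$ attains a maximum there, which gives a point of $Y'$ with the same $\zeta$. This proves density. The two facts, applied on $Z$, give the count. $\square$

Fix $\emptyset\ne E_0\subseteq E\subseteq T$ and a multiple $L$ of $H$ with $\Delta\le L\le\Delta^2$. Define

$$\mathcal F=\{f\in\mathcal X_k:\ \|f\|=1,\ |f|_{r,T\setminus E_0}\le e^{-L},\ |f|_{R,T\setminus E}\le e^{-L}\}.$$

We describe $\mathcal F$ by two kinds of discrete data.

- A *model* is a spectrum in $[-W-\Delta,W+\Delta]$ with at most $H^2$ points per block and weight at most $A^{10}M$, whose set of distinct points has weight at most $\lambda^{10}M$.
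- An *$(\eta,\tau)$-record* of $f$ is a multiset $S\subset\eta\mathbb Z$ with two properties. First, $f$ is within $\tau$ of a sum having one term for each point of $S$, with frequency within $\eta$ of that point. Second, $S$ can be mapped injectively to the frequencies of $f$, moving no point by more than $\Delta/10$.

For a model $\Omega$, let $U\subseteq V(\Omega)$ be spanned by the right singular vectors of the $R$-jet map on $T\setminus E$ with singular values at most $\Lambda^{-2}$. By (11), the jet map on $E$ is injective on $U$. Thus $\dim_{\mathbb R}U\le2(R+1)|E|$.

For a $G$-cluster $\mathcal C$ of $\Omega$, let $\mathcal C^+$ be the $G/3$-neighbourhood of its convex hull. Let $Y(\tau)$ consist of all $v\in U$ such that

$$\|v\|<2,\qquad|v|_{r,T\setminus E_0}<\tau,\qquad\|\mathsf T(v_{\mathcal C}-g_{\mathcal C})\|<\tau\quad\text{for all }\mathcal C,\tag{14}$$

for some two-term sums $g_{\mathcal C}$ with frequencies in $\mathcal C^+$.

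Suppose that $S\subset\eta\mathbb Z$ lies in $\bigcup\mathcal C^+$, with at most two points in each $\mathcal C^+$. Define $Y_S(\tau)$ in the same way, except that $g_{\mathcal C}$ has one term for each point of $S\cap\mathcal C^+$, with frequency within $\eta$ of it. Lemma 4 applies to both sets. The operator $\mathsf T$ makes (14) polynomial, and by (8) it changes the norm by a factor of at most two.

The next lemma turns a model into a record.

**Lemma 5.** *Let $\Omega$ be a model, $0<\eta\le1$, and $e^{-L}\le\tau\le e^{-H}$. There is a family of at most $W^{CR|E|}\eta^{-Cr|E_0|}$ multisets with the following property. Every $f\in\mathcal F$ within $\tau$ of $V(\Omega)$ has an $(\eta,\Lambda^C\tau)$-record $S$ in the family and is within $\Lambda^C\tau$ of a point of $Y_S(\Lambda^C\tau)$.*

*Proof.* By (7) and the definition of $U$, some $v\in U$ satisfies $\|f-v\|\preceq\tau$.

Form the $G/10$-clusters of the union of $\Omega$ and the spectrum of $f$. None contains three consecutive points that are frequencies of $f$, so each meets at most one $G$-cluster of $\Omega$. Let $f^{\mathcal C}$ collect the terms of $f$ in the clusters meeting $\mathcal C$. Their frequencies are within $G/5$ of the hull of $\mathcal C$, so there are at most two of them. By (6), $\|f^{\mathcal C}-v_{\mathcal C}\|\preceq\tau$. Hence $v\in Y(\tau_1)$ for a suitable $\tau_1=\Lambda^C\tau$.

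Apply Lemma 4 to $Y(\tau_1)$, with $\pi$ equal to the $r$-jet map on $E_0$. Choose $v'\in Y'$ with $|\pi(v-v')|\le\tau$. Let $g,g'$ be the sums of the approximants in (14) for $v,v'$. Their difference has at most four frequencies near each cluster, so it is admissible with weight $O(\lambda^{10}M)$. By (7), $|g-g'|_{r,T}\preceq\tau$. Thus (11) gives $\|v-v'\|\preceq\tau$, and

$$\|\mathsf T(v'_{\mathcal C}-f^{\mathcal C})\|<\tau_2$$

for all $\mathcal C$ and a suitable $\tau_2=\Lambda^C\tau\ge\tau_1$.

For each $\mathcal C$ and each list of zero, one, or two points of $\eta\mathbb Z\cap\mathcal C^+$, test whether the last inequality of (14) can be met with tolerance $\tau_2$ and frequencies within $\eta$ of the listed points. There are at most $W^C\eta^{-2}$ tests, so Lemma 4 gives the stated number of patterns.

Given the pattern of $v'$, choose the first shortest successful list for each cluster, and let $S$ be their union. No chosen list is longer than the number of terms of $f^{\mathcal C}$. Since $\mathcal C^+$ has length at most $\Delta/10$, this gives the required injection. Also $v'\in Y_S(\tau_2)$, which gives the required approximating sum. $\square$

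To pass from records back to models, we split $f\in\mathcal X_k$ into *atoms*. A term $ce_\omega$ with no other frequency at distance less than $1$ is an atom of *strength* $|c|$. Two terms at distance less than $1$, labelled so that $|c_1|\ge|c_2|$, are rewritten as the two atoms

$$\alpha_1e_{\omega_1}+\alpha_2\frac{e_{\omega_2}-e_{\omega_1}}{\omega_2-\omega_1},\qquad\alpha_1=c_1+c_2,\quad\alpha_2=c_2(\omega_2-\omega_1).$$

Their strengths are $|\alpha_1|+|\alpha_2|$ and $|\alpha_2|$. The norm of an atom is at most its strength. We need two more properties of an atom of strength $a$.

First, suppose that its frequencies are within $\rho\le n$ of $\nu$. By Taylor's theorem, its distance from the space $V$ of $n$ copies of $\nu$ is at most

$$a\rho^{n-1}/(n-1)!.\tag{15}$$

Second, let $\tilde f$ be a sum with frequencies in $[-2W,2W]$, no three in an interval of length $\Delta/2$. If some frequency $\omega_j$ of the atom is at least $\eta\le1$ away from all frequencies of $\tilde f$, then

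$$a\le W^C\eta^{-4}\|f-\tilde f\|.\tag{16}$$

Indeed, by (6) we may restrict to one $G$-cluster, where each function has at most two terms. Apply $D-\nu$ for all frequencies $\nu$ other than $\omega_j$. This bounds $|c_j|$ for an unpaired term, and $|\alpha_2|\le|c_j||\omega_1-\omega_2|$ for a paired one, by $W^C\eta^{-2}\|f-\tilde f\|$. For the first atom of a pair, we then apply the annihilator of $\tilde f$ to $\alpha_1e_{\omega_1}-\tilde f$, whose norm is at most $\|f-\tilde f\|+|\alpha_2|$. This bounds $|\alpha_1|$ and proves (16).

**Lemma 6.** *Let $\Omega_0$ consist of $10A$ copies of a subset of $[-W-\Delta,W+\Delta]$ with at most $\lambda k$ points and at most $\lambda$ per block. Let $\tau\ge e^{-L}$. Consider all $f\in\mathcal F$ within $W\tau$ of $V(\Omega_0)+w$, where $w$ is a sum of atoms of $f$ with strengths at most $e^{5H}\tau$.*

*There are at most $\exp(CRH|E|)$ models $\Omega$ such that each of these $f$ is within $\Lambda^C\tau$ of some $V(\Omega)$. For those $f$ whose $w$ has at most $M/H^{20}$ atoms, $\exp(CRH|E|/Q)$ models suffice.*

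*Proof.* Put $V=V(\Omega_0)$. Let $J$ be the $R$-jet map on $T$, and let $\Phi$ be $J$ followed by projection onto $(JV)^\perp$. The jets of $f$ are small outside $E$. Hence all $\Phi w$ are within $\Lambda^C\tau$ of a ball of radius $e^{6H}\tau$ in a fixed space of complex dimension at most $(R+1)|E|$. By (11),

$$\operatorname{dist}(w-w',V)\le\Lambda\|\Phi(w-w')\|.$$

A volume bound now gives a $\Lambda^C\tau$-net of the functions $w$, modulo $V$, with at most $N=\exp(CRH|E|)$ members. Adjoining the spectrum of a net point to $\Omega_0$ proves the first claim.

For the second claim, consider all sums $\sum_{j\le Q}\xi_jw_j$, where $|\xi_j|\le1$ and each $w_j$ has at most $M/H^{20}$ atoms. Their differences have at most $4Q$ frequencies per block and weight at most $M$. The same argument therefore gives a net for these sums, again of size at most $N$ after enlarging $C$.

To a net point $\tilde w$, associate the model formed by $\Omega_0$ and $20H$ copies of each frequency of $\tilde w$. The added weight is at most $(40QH)^9M/H^{20}\le M$. We claim that any $w_1,\dots,w_Q$ are all within $\Lambda^C\tau$ of the space of one such model.

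Form the $Q^3$-clusters of the union of $\Omega_0$ and their spectra. There are $\xi_j$ in the unit disc such that, for every cluster,

$$\operatorname{dist}\Big(\sum_j\xi_jw_{j,\mathcal C},V\Big)\ge W^{-1}\max_j\operatorname{dist}(w_{j,\mathcal C},V).\tag{17}$$

Indeed, independent uniform $\xi_j$ fail for a given cluster with probability at most $4/W^2$, and there are at most $W$ clusters. Let $\tilde w$ be a net point for this sum.

If a cluster is at least $Q^3$ away from the spectrum of $\tilde w$, then (6) and (17) put every $w_{j,\mathcal C}$ within $\Lambda^C\tau$ of $V$. Otherwise, the whole cluster is within $11Q^4\le H$ of a frequency of $\tilde w$. Then (15) approximates each of its atoms to within $\tau$. This proves the claim.

In any finite set of functions $w$, every $Q$-tuple is thus covered by one of $N$ models. So some model covers a fraction at least $N^{-1/Q}$ of the set. Choosing models greedily, we cover a net of size at most $N$ with at most $1+N^{1/Q}\log N$ models. $\square$

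Alternating the two lemmas gives a short description of $\mathcal F$.

**Theorem 3.** *There are $\eta\le e^{-H/A}$, depending only on $W$ and $L$, and a family of at most*

$$\exp\big(L|E_0|/r^2+L|E|/R^3\big)\tag{18}$$

*pairs $(\Omega,S)$ with the following property. For each $f\in\mathcal F$, there is a pair such that $S$ is an $(\eta,e^{H-L})$-record of $f$ and $f$ is within $e^{H-L}$ of a point of $Y_S(e^{H-L})$. The family depends on no sensor outside $T$.*

*Proof.* In round $i=1,\dots,L/H-1$, we construct an $(\eta_i,e^{-iH})$-record $S_i$ of $f$. Here

$$\eta_i=\exp(-2^{v(i)}H/A),$$

where $2^{v(i)}$ is the largest power of two dividing $i$.

In round $i$, put $\tau=e^{-(i+1)H}$. Take the records from the rounds $i_v=2^v\lfloor(i-1)/2^v\rfloor$, for $1\le2^v\le i-1$. There are at most $\lambda/4$ of them, and each has at most four points per block. Let $\Omega_0$ consist of $10A$ copies of each of their distinct points.

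We show that an atom of strength $a=e^{g-iH}$ with $g\ge4H$ is within $\tau$ of $V(\Omega_0)$. Choose $v$ with $g/4<2^vH\le g/2$. By (16) with $\tilde f=0$, we have $a\le W^C$, so $2^v\le i-1$. Since $i_v\ge i-2^v$, the record $S_{i_v}$ has tolerance at most $ae^{-g/2}$.

Put $\eta=\exp(-2^vH/A)\ge\eta_{i_v}$. As $W^C\eta^{-4}<e^{g/2}$, estimate (16) puts every frequency of the atom within $2\eta$ of $S_{i_v}$. If the atom has two frequencies at least $\eta$ apart, expand it into two exponentials with amplitudes at most $a/\eta$. Otherwise, all its frequencies are within $3\eta$ of one recorded point. In either case, (15) bounds the error by

$$2a\eta^{-1}(3\eta)^{10A-1}\le a\eta^{8A}\le ae^{-2g}\le\tau.$$

Consequently, $f$ is within $W\tau$ of $V(\Omega_0)+w$, where $w$ collects the atoms with strengths in $(\tau,e^{5H}\tau)$. Lemma 6 supplies a model, and Lemma 5 then supplies $S_i$. The last round gives the required pair.

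It remains to count. An atom belongs to $w$ in at most five rounds. So there are at most $5H^{20}$ rounds in which $w$ has more than $M/H^{20}$ atoms, and at most $2^{L/H}$ choices for the set of these rounds. Also, $\sum_i2^{v(i)}\le\lambda L/H$. The logarithm of the number of possible histories is therefore at most

$$CR|E|\Big(\frac LQ+\frac{\lambda L}H+H^{21}\Big)+Cr|E_0|\frac{\lambda L}A.$$

By (2), this is at most the exponent in (18). $\square$

*Proof of Theorem 2.* We use two observations about nonzero polynomials $q$ of degree at most $W^2$. First, if $q$ has no zero within $\delta$ of $z$, then differentiating its factorization gives

$$|q^{(a)}(z)|\le(W^2/\delta)^a|q(z)|.\tag{19}$$

Second, divide $[-2,2]$ into $O(1/\delta)$ disjoint intervals of length at most $\delta$. The *strip tests* ask, for each interval, whether it contains the real part of a zero of $q$, and whether it contains the imaginary part of a zero. A pattern confines each coordinate of a sensor within $\delta$ of a zero to a set of length at most $3W^2\delta$. Suppose that a fixed family of polynomials has at most $n$ patterns. Then the probability that some member has a zero within $\delta$ of each of $e$ given sensors is at most

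$$n(W^C\delta^\beta)^e.\tag{20}$$

Suppose now that $f\in\mathcal X_k$ satisfies $\|f\|=1$ and $\max_m|f(z_m)|<e^{-\Delta^2}$.

*The case $M<\Delta$.* By Lemma 1(d), (8), and (19), every sensor is within $\delta=e^{-\Delta/2}$ of a zero of $\mathsf Tf$. The coefficients of $\mathsf Tf$ are polynomials in the $3k$ real parameters of $f$. The two algebraic facts give at most $W^{Ck}\delta^{-3k}$ patterns. By (20), such an $f$ exists with probability at most $W^{CM}\delta^{\beta M-3k}\le1/W$.

*The case $M\ge\Delta$.* Assume that all groups are good. Put

$$E_0(L)=\{m:|f|_{r,\{m\}}>e^{-L}\},\qquad E(L)=\{m:|f|_{R,\{m\}}>e^{-L}\}.$$

These sets increase with $L$. By (11), both meet every group when $L\ge\Delta$. Since $|E_0(L)||E(L)|\le M^2$, there is a multiple $L$ of $\Delta$ with $2\Delta\le L\le C\lambda\Delta$ such that both sizes grow by a factor of at most $1+\gamma$ from $L-\Delta$ to $L$. Write $E_0,E$ for the sets at $L$, and $E_0^-,E^-$ for those at $L-\Delta$.

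By averaging, some group $T$ satisfies

$$\frac{|E_0\cap T|}{|E_0|}+\gamma\frac{|E\cap T|}{|E|}\le\frac{1+\gamma}P.$$

It follows that

$$|E_0^-\setminus T|\ge(1-2\gamma)|E_0|,\qquad|E^-\setminus T|\ge|E|/2.\tag{21}$$

We take a union bound over $L$, $T$, and the four sets. Fix these data, and condition on the sensors in $T$, assuming only that $T$ is good. The other sensors keep their original independent distributions.

Apply Theorem 3 with $E_0\cap T$ and $E\cap T$. For one of its pairs, $f$ is within $e^{H-L}$ of some $v\in Y_S(e^{H-L})$. Apply Lemma 3 to the sum $g$ of the approximants of $v$ in (14). The resulting list $\pi$ is one of at most $4^{(r+1)|E_0|}$ possible lists, and its length is at most

$$d=(3+16\gamma)k|E_0|/M.\tag{22}$$

For each pair and each such list, Lemma 4 gives a set $Y'$ that depends only on the fixed data and the sensors in $T$. Choose $v'\in Y'$ with $|\pi(v'-v)|\le e^{H-L}$. Applying (12) to the approximants of $v$ and $v'$ gives $\|v'-f\|\preceq e^{H-L}$. By (7) and (8), the polynomial $q=\mathsf Tv'$ satisfies

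$$|q-f|_{R,[M]}\le e^{2H-L}.$$

Thus $|q(z_m)|\le2e^{2H-L}$ for every $m$. On the other hand, $|q|_{r,\{m\}}\ge\frac12e^{\Delta-L}$ for $m\in E_0^-$, and $|q|_{R,\{m\}}\ge\frac12e^{\Delta-L}$ for $m\in E^-$. By (19), the sensors in $E_0^-$ are within $e^{-\Delta/(2r)}$ of zeros of $q$. Those in $E^-$ are within $e^{-\Delta/(2R)}$ of zeros of $q$.

By (18) and Lemma 4, all possible $q$ together have at most

$$\exp\big(L|E_0|/r^2+L|E|/R^3+CR\lambda|E|\big)\,\delta^{-d}\tag{23}$$

patterns of strip tests at scale $\delta$.

If $|E|\le R|E_0|$, apply (20) to $E_0^-\setminus T$ with $\delta=e^{-\Delta/(2r)}$. From $\beta M\ge(3+\varepsilon)k$, (21), and (22), we get $\beta|E_0^-\setminus T|-d\ge\varepsilon|E_0|/10$. The probability is therefore at most

$$\exp\Big(|E_0|\Big(\frac{C\lambda\Delta}{r^2}+CR^2\lambda-\frac{\varepsilon\Delta}{20r}\Big)\Big)\le e^{-\Delta|E|/R^2}.$$

If $|E|>R|E_0|$, apply (20) to $E^-\setminus T$ with $\delta=e^{-\Delta/(2R)}$. Now $\beta|E^-\setminus T|-d\ge|E|/4$, so the probability is at most

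$$\exp\Big(|E|\Big(\frac{C\lambda\Delta}{r^2R}+CR\lambda-\frac\Delta{8R}\Big)\Big)\le e^{-\Delta|E|/R^2}.$$

There are at most $C\lambda(8M)^n$ choices of the fixed data with $|E|=n$. Summing over $n\ge1$ gives less than $1/(2W)$. Adding the probability that some group is not good proves the theorem. $\square$

## 4. Conclusion

Random linear arrays distinguish all separated off-grid scenes stably with a number of sensors proportional to the number of sources. With slight random gain tilts, the optimal ratio is $3$. The resulting bounds for $l_0$ and fraction function minimization do not depend on a grid.

The guarantee has clear limits. The exponent of $\log W$ in the separation and in the noise bound is enormous, so the result says nothing about arrays of practical size. Theorem 1 establishes ambiguity only when the aperture is large in terms of $K$. It remains open whether the noise amplification can be made polynomial, whether the ratio $3$ also suffices for isotropic sensors, and whether any polynomial-time estimator attains these guarantees.

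## Data Availability

This study uses no data.

## References

[1] C. Wang, J. Che, F. Zhou, J. Hou, and C. Li, "Single snapshot DOA estimation by minimizing the fraction function in sparse recovery," research article, published 24 August 2020.

[2] A. Moitra, "Super-resolution, extremal functions and the condition number of Vandermonde matrices," in *Proceedings of STOC*, 2015.

[3] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Communications on Pure and Applied Mathematics*, vol. 61, 2008.

[4] H. Rauhut, "Stability results for random sampling of sparse trigonometric polynomials," *IEEE Transactions on Information Theory*, vol. 54, 2008.

[5] S. Brugiapaglia, S. Dirksen, H. C. Jung, and H. Rauhut, "Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs," *Applied and Computational Harmonic Analysis*, vol. 53, 2021, arXiv:2005.06994.

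[6] F. Dai and V. Temlyakov, "Random points are good for universal discretization," arXiv:2301.12536, 2023.

[7] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568, 2026.

[8] G. Tang, B. N. Bhaskar, P. Shah, and B. Recht, "Compressed sensing off the grid," *IEEE Transactions on Information Theory*, vol. 59, 2013.

[9] C. Poon, N. Keriven, and G. Peyré, "The geometry of off-the-grid compressed sensing," *Foundations of Computational Mathematics*, vol. 23, 2023.

[10] X. Chen, D. M. Kane, E. Price, and Z. Song, "Fourier-sparse interpolation without a frequency gap," in *Proceedings of FOCS*, 2016.

[11] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *Journal of Nonlinear Science*, vol. 12, 2002.

[12] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Mathematica*, vol. 117, 1967.

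[13] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *Algebra i Analiz*, vol. 5, 1993.

[14] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," *SIAM Journal on Matrix Analysis and Applications*, vol. 38, 2017.

[15] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, vol. 18, 1995.

[16] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Springer, 2004.

[17] T. Erdélyi, "Inequalities for exponential sums," *Sbornik: Mathematics*, vol. 208, 2017.

[18] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd edition, Springer, 2006.

[19] S. Basu, R. Pollack, and M.-F. Roy, "On the Betti numbers of sign conditions," *Proceedings of the American Mathematical Society*, vol. 133, 2005.
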